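# A Short Convergence Proof for Reinforcement Learning with Soft State Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence of reinforcement learning (RL) under soft state aggregation rests on a theorem of Singh, Jaakkola and Jordan about Q-learning on ergodic but non-Markovian data. The original proof passes through a semi-batch algorithm and two further convergence theorems, and the most direct later proof we know covers a single schedule of learning rates. We give 1) a one-page proof, for all the learning rates originally allowed, whose only probabilistic tool is martingale convergence, 2) the consequences for soft state aggregation, and 3) a resolution of an ambiguity in the ergodicity hypothesis. The theorem holds when the probability in that hypothesis is conditional on the past, as the original proof requires. When it is unconditional, the theorem holds for non-increasing rates of order $1/t$ and is false for every other deterministic non-increasing schedule.

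## 1 INTRODUCTION

The classical convergence results for Q-learning (Watkins & Dayan, 1992; Jaakkola, Jordan & Singh, 1994; Tsitsiklis, 1994) assume that the learner sees the state of a Markovian decision process (MDP). Grouping states into clusters destroys this property. Theorem 1 of Singh, Jaakkola & Jordan (1995), hereafter SJJ, says that Q-learning converges anyway, provided that the empirical transitions and payoffs in long windows are probably close to fixed limits. Their argument treats a semi-batch algorithm by Theorem 1 of Jaakkola *et al.* (1994), and returns to the online algorithm by the analysis in Theorem 3 of that paper. Most of the work is in those two citations.

Here we analyze the online algorithm directly, in three steps: 1) the noise at the fixed point, lowered by any $\delta>0$, has negative mean over a suitable window, 2) after weighting by the learning rates it therefore lies below the terms of a convergent series, and 3) adding the tail of this series to the error shows that the limiting error $L$ satisfies $L\le\gamma L$.

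One point of interpretation must be settled first. SJJ ask that a window be accurate "with probability $1-\epsilon$", without saying whether this is conditional on the past. The theorem to which they pass this estimate needs conditional bounds, and their applications supply them, so we adopt the conditional meaning. Section 4 treats the two other possible meanings. It shows in particular that the unconditional statement is false for general learning rates.

**Problem Definition and Notation:** Let $Y$ and $A$ be finite sets and let $0\le\gamma<1$. The data are random quadruples $\Psi_t=\langle x_t,a_t,y_t,r_t\rangle$, $t\ge0$, with $x_t,y_t\in Y$, $a_t\in A$ and $|r_t|\le r_{\max}$. No relation between $y_t$ and $x_{t+1}$ is assumed. For a pair $u=(x,a)$, let $\chi_t(u)$ be the indicator of a *visit*, $(x_t,a_t)=u$. From an arbitrary $Q_0$, online Q-learning with rates $\alpha_t(u)\in[0,1]$ computes

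$$
Q_{t+1}(u)=(1-\beta_t(u))\,Q_t(u)+\beta_t(u)\Big[r_t+\gamma\max_{a'}Q_t(y_t,a')\Big],\qquad \beta_t(u)=\alpha_t(u)\chi_t(u).\tag{1}
$$

The past is a filtration $(\mathcal F_t)$ such that $\Psi_0,\dots,\Psi_{t-1}$ and the rates $\alpha_t(u)$ are $\mathcal F_t$-measurable. We write $\|\cdot\|$ for the maximum norm, and omit $u$ when it is fixed.

## 2 THE GENERAL CONVERGENCE THEOREM

For a window $I$ of consecutive times, define

$$
N_I(u)=\sum_{t\in I}\chi_t(u),\qquad
P_I(u,y)=\frac{\sum_{t\in I}\chi_t(u)\mathbf 1\{y_t=y\}}{N_I(u)},\qquad
R_I(u)=\frac{\sum_{t\in I}\chi_t(u)\,r_t}{N_I(u)}.
$$

Fix transition probabilities $\bar P(u,y)$ and payoffs $\bar R(u)$. The hypotheses are as follows.

**(E) Ergodicity.** For every $\epsilon>0$ there is a length $M_\epsilon$ such that, for every window $I=[i,i+M_\epsilon)$, every $u$ and every $y$, with probability at least $1-\epsilon$ given $\mathcal F_i$, the ratios above are defined (that is, $N_I(u)>0$) and

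$$
|P_I(u,y)-\bar P(u,y)|<\epsilon,\qquad |R_I(u)-\bar R(u)|<\epsilon.\tag{2}
$$

**(R) Rates.** With probability one, for every $u$, we have $\sum_t\alpha_t=\infty$, $\sum_t\alpha_t^2<\infty$, and one of the following:

- $\alpha_t$ is non-increasing.
- For each $\epsilon$, $\min_{t\in B_k}\alpha_t/\max_{t\in B_k}\alpha_t\to1$ along the batches $B_k=[kM_\epsilon,(k+1)M_\epsilon)$.

These are the rates admitted in SJJ's proof. Appendix A shows that the two sums may instead be taken over visits only. SJJ also assume that the long-run averages converge to $\bar P$ and $\bar R$, which we will not need.

**Theorem 1:** Under (E) and (R), $Q_t$ converges with probability one to the unique solution $\bar Q$ of

$$
\bar Q(u)=\bar R(u)+\gamma\sum_y\bar P(u,y)\bar V(y),\qquad \bar V(y)=\max_{a'}\bar Q(y,a').\tag{3}
$$

**Proof:** The right side of Equation 3 is a $\gamma$-contraction, so $\bar Q$ exists and is unique. Define the noise at the fixed point,

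$$
\xi_t=r_t+\gamma\bar V(y_t)-\bar Q(x_t,a_t),\qquad |\xi_t|\le K:=r_{\max}+2\|\bar Q\|.
$$

Fix a pair $u$, a sign $\sigma=\pm1$ and a rational $\delta>0$. Steps 1 and 2 show that, with probability one,

$$
\sum_t\beta_t=\infty\quad\text{and}\quad\beta_t(\sigma\xi_t-\delta)\le c_t\ \text{ for all }t,\ \text{ for some convergent series }\sum_tc_t.\tag{4}
$$

Step 3 deduces the theorem from this.

*Step 1: a negative mean over each window.* Let $m=M_{1/2}$, $\epsilon\le1/2$, $M=M_\epsilon$ and $I=[i,i+M)$. The window $I$ contains $\lfloor M/m\rfloor$ disjoint windows of length $m$. Each of these, and also $I$ itself, contains a visit with probability at least $1/2$ given $\mathcal F_i$. Hence

$$
E[N_I\mid\mathcal F_i]\ge\tfrac12\max(1,\lfloor M/m\rfloor)\ge M/(4m).
$$

When $N_I>0$, Equation 3 gives

$$
\sum_{t\in I}\chi_t\xi_t=N_I\Big[R_I-\bar R+\gamma\sum_y\big(P_I(y)-\bar P(y)\big)\bar V(y)\Big].\tag{5}
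$$

By (E), the absolute value of this sum is at most $(1+|Y|\|\bar Q\|)\epsilon M$, except on an event of conditional probability at most $|Y|\epsilon$, where it is at most $KM$. Its conditional mean is thus at most $C\epsilon M$ in absolute value, with $C=1+|Y|(\|\bar Q\|+K)$.

Now put $\theta=\delta/(12m)$, take $\epsilon=\min(1/2,\theta/C)$, and define

$$
g_t=\chi_t(\sigma\xi_t-\delta)+\theta,\qquad |g_t|\le G:=K+\delta+\theta.
$$

For the batch $B_k=[kM,(k+1)M)$ the two estimates give

$$
\mu_k:=E\Big[\frac1M\sum_{t\in B_k}g_t\;\Big|\;\mathcal F_{kM}\Big]\le\theta-3\theta+\theta=-\theta.
$$

*Step 2: the convergent series.* Let $b_k=\alpha_{kM}$ and $d_k=\max_{t\in B_k}|\alpha_t-b_k|$. For $t\in B_k$, since $\mu_k\le-\theta$,

$$
\alpha_tg_t\;\le\;b_kg_t+Gd_k\;\le\;b_k(g_t-\mu_k)+(Gd_k-\theta b_k)^+\;=:\;c_t.\tag{6}
$$

The terms $(Gd_k-\theta b_k)^+$ are summable. Indeed, non-increasing rates have $d_k\le b_k-b_{k+1}$, and under the ratio condition $d_k=o(b_k)$, so that these terms are eventually zero.

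The batch sums $X_k=b_k\sum_{t\in B_k}(g_t-\mu_k)$ are bounded martingale differences, with $E[X_k^2\mid\mathcal F_{kM}]\le(2GM)^2b_k^2$. A square-integrable martingale converges almost surely on the event that its conditional variances have a finite sum (Hall & Heyde, 1980, Chapter 2). So $\sum_kX_k$ converges with probability one.

Thus $\sum_tc_t$ converges when grouped into batches of length $M$, and since $c_t\to0$ it converges ungrouped. Equation 6 reads

$$
\beta_t(\sigma\xi_t-\delta)+\theta\alpha_t\le c_t.
$$

This gives the inequality in Equation 4. It also gives $(K+\delta)\beta_t\ge\theta\alpha_t-c_t$, so $\sum_t\beta_t=\infty$.

*Step 3: the limiting error.* Fix a sample path on which Equation 4 holds for all of the countably many choices of $u,\sigma,\delta$. By induction in Equation 1, $\|Q_t\|\le\max(\|Q_0\|,r_{\max}/(1-\gamma))$. So the error $\Delta_t=Q_t-\bar Q$ has $L=\limsup_t\|\Delta_t\|<\infty$.

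Since $|\max_{a'}Q_t(y,a')-\bar V(y)|\le\|\Delta_t\|$, Equations 1 and 4 give

$$
\sigma\Delta_{t+1}(u)\le(1-\beta_t)\,\sigma\Delta_t(u)+\beta_t(\gamma\|\Delta_t\|+\delta)+c_t.
$$

Let $T_t=\sum_{s\ge t}c_s$, which tends to zero, and let $z_t=\sigma\Delta_t(u)+T_t-\gamma L-2\delta$. The last inequality becomes

$$
z_{t+1}\le(1-\beta_t)z_t+\beta_t\big[\gamma(\|\Delta_t\|-L)+T_t-\delta\big].
$$

The bracket is negative from some time $t_0$ on. Therefore $z_n\le z_{t_0}\prod_{t_0\le t<n}(1-\beta_t)$, and the right side tends to zero because $\sum_t\beta_t=\infty$. Hence $\limsup_t\sigma\Delta_t(u)\le\gamma L+2\delta$. Maximizing over the finitely many $u$ and $\sigma$ gives $L\le\gamma L+2\delta$. As $\delta$ is arbitrary and $\gamma<1$, we have $L=0$. $\square$

The closest earlier proof we know is that of Kara & Yüksel (2024, Theorem 2.1). They assume only long-run averages and allow unbounded payoffs, but they require the rate to be the reciprocal of a visit count. They split the error into three auxiliary recursions, show that a small ball traps the sum of two of them, and reach that ball by a sequence of shrinking bounds. Step 3 replaces all of this, while Steps 1 and 2 handle the general rates that their proof does not cover. Chandak *et al.* (2024) treat a stationary model by invoking general theorems of the ODE method. The elementary proof of Regehr & Ayoub (2021) constructs an action-replay process and is confined to Markovian data.

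Several of our ingredients are borrowed. The batches come from SJJ, although we batch only the noise and never the algorithm. Measuring the noise at the fixed point appears in Szepesvári & Littman (1999), Wainwright (2019), and Kara & Yüksel (2024). Equation 4 is a one-sided form of the classical decomposition of noise into a convergent series and a small remainder (Kushner & Clark, 1978; Wang, Chong & Kulkarni, 1996). Absorbing a tail into the iterate and taking a limit superior are standard devices. Our contribution is to combine these through the visit bound of Step 1 and the explicit series of Equation 6. The one-sided form lets the margin $\delta$ pay for inaccurate windows and for varying rates at once.

## 3 CONSEQUENCES FOR SOFT STATE AGGREGATION

We now check that Theorem 1 yields both of SJJ's applications. Consider a finite MDP with transition probabilities $P^a(s,s')$ and payoffs $R^a(s)$. State $s$ belongs to cluster $x\in Y$ with a fixed probability $P(x|s)$, and every cluster has positive probability for some state.

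At step $t$ the agent draws $x_t$ from $P(\cdot|s_t)$ and then $a_t$ from a policy $\pi(\cdot|s_t,x_t)$. It receives $r_t=R^{a_t}(s_t)$, moves to $s_{t+1}$, and draws $y_t$ from $P(\cdot|s_{t+1})$. We assume that the chain $(s_t)$ is irreducible, with stationary distribution $P^\pi(s)$, and that the rates depend only on the past and satisfy (R). Write $P^a(s,y)=\sum_{s'}P^a(s,s')P(y|s')$.

**Case 1: Q-learning**

**Corollary 1:** If $\pi$ always gives every action positive probability, then Q-learning on the clusters converges with probability one to the solution of

$$
Q(x,a)=\sum_sP^\pi(s|x,a)\Big[R^a(s)+\gamma\sum_yP^a(s,y)\max_{a'}Q(y,a')\Big],
$$

where $P^\pi(s|x,a)$ is the distribution on states proportional to $P^\pi(s)P(x|s)\pi(a|s,x)$.

**Proof:** The possible tuples $(s_t,x_t,a_t,s_{t+1},y_t)$ form a finite irreducible Markov chain. By the ergodic theorem for such chains, from each initial state the ratios $P_{[0,M)}$ and $R_{[0,M)}$ converge almost surely, and hence in probability, to

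$$
\bar P((x,a),y)=\sum_sP^\pi(s|x,a)P^a(s,y),\qquad \bar R(x,a)=\sum_sP^\pi(s|x,a)R^a(s).
$$

There are finitely many initial states, so one $M_\epsilon$ serves them all. Let $\mathcal F_i$ record $s_0$ and the steps before $i$. Given $\mathcal F_i$, the later quadruples have the law of the process started at $s_i$. So (E) holds. $\square$

SJJ write the weights as $P^\pi(s|x)$. The two expressions agree when the policy depends on the cluster alone. In general the action carries information about the state and must be conditioned on.

**Case 2: TD(0)**

**Corollary 2:** Under a policy $\pi(a|s)$, TD(0) on the clusters converges with probability one to the solution of

$$
V(x)=\sum_sP^\pi(s|x)\sum_a\pi(a|s)\Big[R^a(s)+\gamma\sum_yP^a(s,y)V(y)\Big],
$$

where $P^\pi(s|x)$ is proportional to $P^\pi(s)P(x|s)$.

**Proof:** Record the same dummy action in every quadruple. Equation 1 is then TD(0), and the preceding verification of (E) applies, with limits averaged over the true action. $\square$

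## 4 OTHER READINGS OF THE ERGODICITY CONDITION

SJJ's phrase "with probability $1-\epsilon$" could also refer to all windows at once, or to each window without conditioning.

**Case 1: All Windows at Once**

**Corollary 3:** Suppose that for each $\epsilon$, with probability at least $1-\epsilon$, Equation 2 holds simultaneously for all $u$, all $y$ and all windows of length $M_\epsilon$. Under (R), $Q_t\to\bar Q$ with probability one.

**Proof:** Let $E_j$ be the stated event for $\epsilon=1/j$. Since $\Pr(E_j)\to1$, almost every path lies in infinitely many $E_j$. Regard such a path, with its rates, as a deterministic process. It satisfies (E): for a given $\epsilon$, use the length $M_{1/j}$ for any $j\ge1/\epsilon$ such that $E_j$ contains the path. Now apply Theorem 1. $\square$

**Case 2: Each Window, Unconditionally**

Let (U) denote (E) with unconditional probabilities, together with SJJ's assumption that $P_{[0,t)}\to\bar P$ and $R_{[0,t)}\to\bar R$ with probability one. Write $N_t=N_{[0,t)}$.

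**Theorem 2:**

(a) Assume (U). Suppose that with probability one, for every pair, $\alpha_t$ is non-increasing, $\sum_t\beta_t=\infty$, and $D=\sup_t\alpha_tN_t<\infty$. Then $Q_t\to\bar Q$ with probability one.

(b) Let $\alpha_t\in(0,1]$ be deterministic and non-increasing, with $\sup_t t\alpha_t=\infty$. There is a process with one state and one action that satisfies (U), but for which $Q_t$, started at zero, converges to $\bar Q$ on no sample path.

**Proof:** (a) By Step 3 it suffices to verify Equation 4. Fix $u,\sigma,\delta$, take $0<\eta\le\delta$, and put $H_t=\sum_{s<t}\chi_s(\sigma\xi_s-\eta)$. Equation 5 gives $H_t/N_t\to-\eta$, so $-2\eta N_t\le H_t\le0$ for all large $t$. For such $t$ and all $n\ge t$, using $\alpha_sH_{s+1}\le\alpha_{s+1}H_{s+1}$,

$$
\sum_{t\le s<n}\beta_s(\sigma\xi_s-\delta)\le\sum_{t\le s<n}\alpha_s(H_{s+1}-H_s)\le\alpha_nH_n-\alpha_tH_t\le2\eta D.
$$

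Let $T_t\ge0$ be the supremum of the left side over $n\ge t$. It is finite for every $t$, and it tends to zero because $\eta$ is arbitrary. Since $T_t\ge\beta_t(\sigma\xi_t-\delta)+T_{t+1}$, Equation 4 holds with $c_t=T_t-T_{t+1}$.

(b) Choose times $n_j$, $j\ge1$, with $n_{j+1}\ge2n_j$ and $n_j\alpha_{n_j}\ge2^{j+2}$. Put $\ell_j=\lceil1/\alpha_{n_j}\rceil\le2^{-j-1}n_j$. The intervals $[n_j/2,n_j)$ are disjoint, and the $j$th has room for $2^j$ disjoint runs of $\ell_j$ consecutive times. For each $j$, pick one of these $2^j$ runs uniformly at random. Set $r_t=1$ on the chosen runs and $r_t=0$ elsewhere.

We check (U) with $\bar R=0$. The conditions on transitions are trivial. For $n_j/2\le t<n_{j+1}/2$,

$$
R_{[0,t)}\le\frac2{n_j}\sum_{i\le j}\ell_i\le j2^{-j},
$$

so the long-run average tends to zero on every path. Also $E[r_t]\le2^{-j}$ in the $j$th interval, so $E[r_t]\to0$. Hence for large $M$, every window $I$ of length $M$ has $E[R_I]\le\epsilon^2$, and Markov's inequality gives $\Pr(R_I\ge\epsilon)\le\epsilon$.

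Thus $\bar Q=0$. However, $Q_t\ge0$ always, and during a chosen run $1-Q_{t+1}\le(1-\alpha_t)(1-Q_t)$. The rates in each run sum to at least one, so $Q_t\ge1-e^{-1}$ at the end of every chosen run. $\square$

Part (a) covers non-increasing rates of order $1/t$ as well as reciprocal visit counts, so for bounded payoffs it includes the theorem of Kara & Yüksel (2024). Part (b) applies to $\alpha_t=(t+1)^{-2/3}$, which meets every condition that SJJ place on the rates.

## 5 SUMMARY AND FUTURE WORK

The general convergence theorem behind soft state aggregation follows from one estimate on a window, one martingale, and one scalar recursion. No semi-batch algorithm, limiting differential equation or general theorem of stochastic approximation is needed. The argument also shows what the hypothesis must provide. Conditional control of each window suffices for all the original rates, whereas among deterministic non-increasing schedules unconditional control suffices only for those of order $1/t$. It would be useful to know which intermediate mixing conditions give Equation 4 for a prescribed schedule.

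## A Learning rates summed over visits (Theorem 1)

The usual conditions on the rates are often written as $\sum_t\beta_t=\infty$ and $\sum_t\beta_t^2<\infty$. We show that, given (E) and either alternative in (R), these imply the two conditions on $\alpha_t$ with probability one. The first is immediate from $\alpha_t\ge\beta_t$.

For the second, take batches of length $m=M_{1/2}$ and define $b_k$ and $d_k$ as in Step 2. As there, $v_k=(d_k-b_k/2)^+$ is summable. Let $J_k$ be the indicator that batch $k$ contains a visit. If it has one at time $t$, then $b_k\le\beta_t+d_k$, and so $b_k\le2\beta_t+2v_k$. Hence $\sum_kb_k^2J_k<\infty$.

Lévy's extension of the Borel–Cantelli lemma says that, for an adapted sequence with values in $[0,1]$, almost surely the sum is finite if and only if the sum of the one-step conditional means is finite (Hall & Heyde, 1980, Chapter 2). Since $E[b_k^2J_k\mid\mathcal F_{km}]\ge b_k^2/2$, it follows that $\sum_kb_k^2<\infty$. Finally $\alpha_t\le\frac32b_k+v_k$ throughout batch $k$, so $\sum_t\alpha_t^2<\infty$. $\square$
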